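\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\su}{\bm{s}}
\newcommand{\fa}{\bm{f}}
\newcommand{\seq}{\rightarrow}
\newcommand{\fb}{\mathbin{?}}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\Name}{Name}

\title{On the price of modularity in reactive control architectures\\ with black-box actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behavior Trees (BTs) are valued because they force a control architecture to be modular. We determine when an architecture can be rewritten as a BT, and how large the result must be in the worst case. We start from a decision structure with $n$ nodes whose arcs are labelled Success and Failure. Its actions may be repeated freely, but they are black boxes: any of them may return Running, and is then selected. Parallel nodes are excluded. We show that a BT without Decorators can implement the structure exactly when the structure has a certain kind of planar drawing. This can be tested in linear time, and the worst-case size of the smallest such tree is $n^{\Theta(\log n)}$. With Inverters every structure can be implemented, and for essential complexity at most $c$, where $2\le c\le n$, the worst-case size is $n^{\Theta(\log c)}$. The lower bound holds far beyond BTs. For each fixed $\varepsilon>0$ and all large $c$, there are structures for which every implementation of treewidth at most $c^{1-\varepsilon}$ has size $n^{\Omega(\log c)}$, even if it contains loops. In the worst case, therefore, any polynomial reduction of essential complexity costs as much as reducing it to one, up to a constant factor in the exponent. It also follows that a BT with $(1-\varepsilon)\log n$ bits of auxiliary memory can require size $n^{\Omega(\log n)}$, although $\log n+O(1)$ bits allow linear size.
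\end{abstract}

\section{Introduction}

A modular design method works by forbidding certain designs. Anyone who adopts one needs to know which behaviors have been lost, and how much larger the remaining ones have become. Structured programming faced these questions early. B\"ohm and Jacopini~\cite{bohm} showed that every flowchart can be structured if auxiliary variables are allowed, and Kosaraju~\cite{kosaraju} studied what is possible without them.

In robotics the same questions arise for Behavior Trees (BTs)~\cite{btbook}. Biggar, Zamani and Shames~\cite{modularity} provided a setting in which to ask them. They represent a reactive architecture by an acyclic graph called a \emph{decision structure}, decompose this graph into \emph{modules}, and, following McCabe~\cite{mccabe}, measure its most tangled part by its \emph{essential complexity}. They prove that essential complexity one characterises the generalised Behavior Trees ($k$-BTs).

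That theorem compares architectures node for node. A designer who is refactoring a controller has more freedom. An action can appear at many leaves, and it can be ticked again to recover a value that the tree has forgotten. The designer may also add Decorators, extra return values, or a few flags on a blackboard. It is natural to hope that, with these tools, every reactive controller has a modular form of comparable size.

In this paper we show that this hope is false, and we find the true cost. The structure to be rewritten is always \emph{binary}, meaning that its arcs are labelled Success or Failure. As in~\cite{modularity}, we exclude Parallel nodes and require the new architecture to be correct for every choice of actions. In particular, any action may return Running, in which case it is selected.

We first characterise the binary structures which can be implemented using Sequence and Fallback alone (Theorem~\ref{thm:planar}). They are those which can be drawn from left to right, without crossings, with Success always above Failure. Such a structure with $n$ nodes has a BT with $n^{O(\log n)}$ leaves, and this is optimal up to the constant in the exponent (Theorem~\ref{thm:planarlower}).

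We then allow Inverters, after which every binary structure has a BT. Our main result is that essential complexity governs its size. Among structures with at most $n$ nodes and essential complexity at most $c$, where $2\le c\le n$, the worst-case size of the smallest BT is
\[
n^{\Theta(\log c)}.
\]
The lower bound (Theorem~\ref{thm:lower}) uses only the treewidth of the implementation. For fixed $\varepsilon>0$ and large $c$, it holds against every architecture with essential complexity $c'$, $k$ return values and $m$ memory states, provided that $m(c'+2k+1)\le c^{1-\varepsilon}$. Taking $c=n$, we find that the familiar way of emulating a state machine in a BT, which stores the current node in a variable, uses asymptotically the least number of bits that permits polynomial size in the worst case.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:implement} defines implementation. Section~\ref{sec:planar} gives the characterisation and Section~\ref{sec:price} the size bounds. Section~\ref{sec:example} works through an example and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

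\section{Related Work and Contributions}\label{sec:related}

Our starting point is the structural theory of~\cite{modularity}; $k$-BTs come from~\cite{kbts}. The expressiveness hierarchy of~\cite{expressiveness} shows that BTs express every reactive selection rule when conditions on the input may be tested freely. Its construction lists all inputs, and it gives no size lower bounds. The emulation of state machines with an auxiliary variable is due to \"Ogren~\cite{ogren}; see also~\cite{btbook,expressiveness}. Later comparisons and conversion tools~\cite{iovino,zhang} evaluate particular designs. We know of no earlier superpolynomial lower bound in the BT literature that applies to all implementations of a given controller.

For flowcharts with loops, Lipton, Eisenstat and DeMillo~\cite{lipton} proved trade-offs between the size and the speed of structured simulations. Our bounds put no restriction on speed. The use of treewidth as a measure of structuredness follows Thorup~\cite{thorup}. Sequence and Fallback are the connectives of short-circuit logic, whose equational theory is studied in~\cite{scl}.

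Planarity has appeared in the study of decision diagrams~\cite{sasao}, including the diagrams of formulas~\cite{peder}. It is observed in~\cite{modularity} that upward planarity is necessary, but not sufficient, for structural equivalence to a BT. Our equivalence between monotonicity and planarity is an elementary relative of Thomassen's two-paths theorem for acyclic digraphs~\cite{thomassen}. The main work in Theorem~\ref{thm:planar} is to build a quasi-polynomial tree that uses no negation and never ticks a wrong action. Our upper bound with Inverters combines two standard ideas, Savitch's midpoint recursion~\cite{savitch} and the balancing of computations of small treewidth~\cite{jansen}.

The closest lower bounds come from circuit complexity. Grigni and Sipser~\cite{grigni} bounded the communication needed to find a point at which two paths fork. Through the correspondence of Karchmer and Wigderson~\cite{kw}, their theorem can be used to derive one special case of our results, namely an $n^{\Omega(\log n)}$ bound for BTs implementing a certain non-planar structure. Gruber and Johannsen~\cite{gruber} used it in a similar way for regular expressions. Our proof is instead a counting argument. It borrows from Rossman's pathset method~\cite{rossman1,rossman2} the idea of reordering the pieces found along one branch of a decomposition, so as to expose many disconnected parts of a path. We obtain bounds for planar structures, for implementations of polynomially large treewidth, and for arbitrarily deep nestings of one fixed module. The last of these is a composition theorem in the spirit of Karchmer, Raz and Wigderson~\cite{krw}. For monotone formulas, composition theorems are known when the inner function comes from a lifting theorem~\cite{lifting}. Our theorem relies on the sequential nature of ticking and makes no claim about general formulas.

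\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation}

Logarithms are to base two. Connectivity and treewidth of a directed graph refer to its underlying undirected graph. A \emph{tree decomposition} is a tree of vertex sets, called \emph{bags}, such that each arc lies within a bag and the bags containing any one vertex form a nonempty subtree. A graph has \emph{treewidth} at most $t$ if it has a tree decomposition with bags of size at most $t+1$. This property passes to subgraphs. We use one standard fact.

\begin{lemma}[\cite{robertson}]\label{lem:separator}
A graph with $N\ge1$ vertices and treewidth at most $t$ has a nonempty set of at most $t+1$ vertices whose deletion leaves components with at most $N/2$ vertices each.
\end{lemma}

\subsection{Decision structures and essential complexity}

The notions of decision structure, module and essential complexity are from~\cite{modularity}. Fix an infinite set $\mathcal R$ of \emph{return values}, containing Success $\su$ and Failure $\fa$. A \emph{decision structure} $Z$ is a finite acyclic directed graph with one source, whose arcs are labelled by return values. The arcs out of a node have distinct labels and distinct heads. Each node stands for an action.

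An \emph{input} $x:N(Z)\to\mathcal R$ records the value which each action would return in the current state of the world. The \emph{route} of $x$ starts at the source and leaves each node $v$ by the arc labelled $x(v)$, for as long as such an arc exists. The structure \emph{selects} the last node of the route.

A \emph{module} is a node set $X$ which induces a subgraph with one source, and which meets two conditions. All arcs entering $X$ go to that source. If an arc labelled $\bm r$ leaves $X$ for a node $v$, then every node of $X$ has an $\bm r$ arc, which goes to $v$ or stays in $X$.

The \emph{module decomposition} partitions $Z$ into modules and then recursively partitions each part. If the maximal proper modules are disjoint, they are the parts. Otherwise the parts are chosen so that contracting them gives a path of maximum length. The graph obtained by contracting the parts is a \emph{quotient}. A quotient with $p$ nodes, $a$ arcs and $z$ sinks has \emph{cyclomatic complexity} $a+z-p+1$. The \emph{essential complexity} of $Z$ is the largest cyclomatic complexity of a quotient in its decomposition, and is one for a single node.

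We call $Z$ \emph{binary} if its labels lie in $\{\su,\fa\}$, and call an input \emph{Boolean} if its values do. The \emph{completion} $Z^+$ of a binary structure has two extra nodes, the \emph{terminals} $\top$ and $\bot$. Every missing $\su$ arc is added with head $\top$, and every missing $\fa$ arc with head $\bot$. Each node $v$ of $Z$ then has two distinct successors $v^{\su}$ and $v^{\fa}$, and the route of a Boolean input extends to a terminal.

\subsection{Behavior Trees}

A $k$-BT is an ordered tree with actions at its leaves and a set of $k$ \emph{handled} return values. Each internal node carries a handled value $\bm r$. It ticks its children from left to right until one returns a value other than $\bm r$ or none remain, and returns the last value it received. The tree selects the last action ticked. An unhandled value plays the role of Running and ends the traversal.

A BT is the case in which the handled values are $\su$ and $\fa$. The corresponding nodes are Sequence ($\seq$) and Fallback ($\fb$). A \emph{Decorator} on a subtree or module applies a fixed map from handled values to handled values, and leaves other values unchanged. The \emph{Inverter} $\neg$ exchanges $\su$ and $\fa$. Trees have no Decorators unless we say so. The \emph{size} of a tree is its number of leaves.

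\section{Implementing one architecture by another}\label{sec:implement}

To prove lower bounds for many architectures at once, we use a permissive notion of implementation.

\begin{defn}
A \emph{controller} for $Z$ is a finite directed graph with a start vertex. It may have cycles and parallel arcs. Each vertex is of one of two kinds.
\begin{itemize}
\item A \emph{silent} vertex has at most one out-arc, which the execution follows.
\item Any other vertex is labelled by a node $v$ of $Z$, and its out-arcs carry distinct return values. On input $x$ it \emph{ticks} $v$ and follows the arc labelled $x(v)$.
\end{itemize}
The execution halts when it has no arc to follow, and selects the last node ticked. The \emph{size} of a controller is its number of vertices. It \emph{implements} $Z$ if, on every input, it halts and selects the same node as $Z$.
\end{defn}

A tree over the actions of $Z$ gives a controller with one vertex for each leaf. For trees and decision structures, implementation is the structural equivalence of~\cite{modularity} without the requirement that each action appear exactly once.

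\begin{lemma}\label{lem:ticks}
\begin{enumerate}
\item[(a)] A controller that implements $Z$ ticks exactly the nodes of the route, possibly with repetitions, on every input.
\item[(b)] Let $Z$ be binary and let $T$ be a BT, possibly with Inverters. Suppose that on every Boolean input $T$ ticks only nodes of the route and selects the last node of the route. Then $T$ implements $Z$.
\end{enumerate}
\end{lemma}

\begin{remark}[The role of Running]\label{rem:running}
Part (a) says that an action cannot be ticked speculatively, since it might start to run. Our lower bounds depend on this. If every node were a Condition that could be evaluated at will, a BT with Inverters would be an ordinary Boolean formula. A superpolynomial lower bound would then separate polynomial-size formulas from polynomial-size branching programs, which we do not do.
\end{remark}

An architecture may also have an \emph{auxiliary variable} with $m$ values and a fixed initial value. Any node may overwrite the variable and may use it to choose among its out-arcs. Nodes which only read or write the variable are silent. Keeping the variable between selections cannot evade our lower bounds, because the first selection must already be correct.

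\begin{lemma}\label{lem:treewidth}
\begin{enumerate}
\item[(a)] A decision structure with $k$ labels and essential complexity $c$ has treewidth at most $c+2k$. The same bound holds for the controller obtained by placing Decorators on the modules of its decomposition. With $c=1$, it holds for any $k$-BT with Decorators.
\item[(b)] An architecture of size $S$ and treewidth $t$, with an auxiliary variable taking $m$ values, gives a controller of size $mS$ and treewidth less than $m(t+1)$.
\end{enumerate}
\end{lemma}

In particular, a BT with Decorators has treewidth at most five.

\section{Characterising the structures that Behavior Trees implement}\label{sec:planar}

Let $Z$ be binary, and order the Boolean values by $\fa<\su$.

\begin{defn}
For a node $v$ of $Z^+$ and a Boolean input $x$, let $g_v(x)$ be $\su$ if following $x$ from $v$ leads to $\top$, and $\fa$ otherwise. We call $Z$ \emph{monotone} if $g_v$ is a monotone function when $v$ is the source.
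\end{defn}

\begin{defn}
An \emph{ordered drawing} of $Z$ is a drawing of $Z^+$ in the plane without crossings, such that
\begin{itemize}
\item every arc moves strictly from left to right;
\item at every node of $Z$, the $\su$ arc leaves above the $\fa$ arc;
\item the terminals lie on one vertical line to the right of all other nodes, with $\top$ above $\bot$.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:planar}
For a binary decision structure $Z$ with $n$ nodes, the following are equivalent.
\begin{enumerate}
\item[(1)] For some $k$, a $k$-BT without Decorators implements $Z$.
\item[(2)] $Z$ is monotone.
\item[(3)] $Z$ has an ordered drawing.
\item[(4)] $Z$ is implemented by a BT without Decorators whose size is at most
\[
4n\bigl(17(n+2)^6\bigr)^{\lceil\log n\rceil}=n^{O(\log n)}.
\]
\end{enumerate}
These conditions can be tested in time $O(n)$.
\end{thm}

The difficulty lies in (4). A monotone formula for the value returned by $Z$ is easy to write down, but it will usually tick actions off the route. Our construction runs two binary searches together. One looks for a node where a succeeding route passes above a failing one. The other maintains a cheap test that tells the two routes apart, so that actions on each can be ticked safely.

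\section{The price of modularity}\label{sec:price}

\subsection{An upper bound from essential complexity}

Inverters remove the obstruction of Theorem~\ref{thm:planar}.

\begin{thm}\label{thm:upper}
A binary decision structure with $n$ nodes and treewidth $t$ is implemented by a BT with Inverters of size at most $2n(t+4)^{2\lceil\log n\rceil}$. If its essential complexity is $c$, this is at most $2n(c+8)^{2\lceil\log n\rceil}$.
\end{thm}

\subsection{Registers}

The hard structures remember the last $d$ results at each of $D$ nested levels. Fix positive integers $d$, $r$ and $D$, and put $M=2d\cdot 8^r$.

A \emph{position} is an element of $\{1,\dots,M\}^D$. Positions are ordered lexicographically, and $p+1$ denotes the position after $p$. A \emph{block} is the set of positions with a given prefix. A block containing more than one position has $M$ \emph{children}, obtained by extending its prefix by one entry, and these are \emph{siblings}. We write $\last(B)$ for the last position of a block $B$.

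A position $p$ \emph{names} $q$ if $q=\last(B')$, where $B'$ is one of the at most $d$ siblings immediately preceding some block that contains $p$. Let $\Name(p)$ be the set of positions named by $p$. Then
\begin{equation}\label{eq:names}
p\in\Name(p+1)\subseteq \Name(p)\cup\{p\}.
\end{equation}
To see this, take the largest block containing $p+1$ but not $p$. Its preceding sibling ends at $p$. Larger blocks containing $p+1$ also contain $p$, and smaller ones have no preceding sibling.

Suppose each node of a binary structure is assigned a position. An \emph{assignment} $\xi$ gives each position $p$ a value $\xi_p\in\{\su,\fa\}$. It defines the input in which every node at position $p$ returns $\xi_p$, and we identify $\xi$ with this input.

\begin{defn}
Such a structure is a \emph{$(d,r,D)$-register} if the following hold.
\begin{enumerate}
\item[(R1)] The route of every assignment contains a node at every position.
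\item[(R2)] If a node at position $p$ lies on the routes of both $\xi$ and $\xi'$, and $\xi_p=\xi'_p$, then $\xi$ and $\xi'$ agree on $\Name(p)$.
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:register}
Let $C$ be a controller for a $(d,r,D)$-register, with size $S$ and treewidth at most $t$. The fraction of assignments on which $C$ halts having ticked exactly the nodes of the route is at most
\[
4S^3\left(\frac{24\,d\,(t+1)}{2^d}\right)^{rD}.
\]
In particular, if $C$ implements the register then
\[
S\ \ge\ \frac12\left(\frac{2^d}{24\,d\,(t+1)}\right)^{rD/3}.
\]
\end{thm}

The idea is that a controller restarted in the middle of an execution knows which actions are safe to tick, and so knows something about values it has not read. We find $rD$ restarts which, performed in a suitable order, each predict $d$ unread values. Small treewidth gives these restarts a short joint description. A short description cannot predict many bits for many assignments.

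\begin{lemma}\label{lem:registers}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] There is a $(d,r,D)$-register with at most $(M2^d)^D$ nodes and essential complexity at most $M2^d$.
\item[(b)] There is a $(d,r,1)$-register with at most $2M4^d$ nodes which has an ordered drawing.
\end{enumerate}
\end{lemma}

\subsection{Lower bounds}

\begin{thm}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is a $c_0$ with the following property. For all integers $c_0\le c\le n$ there is a binary decision structure, with at most $n$ nodes and essential complexity at most $c$, such that every controller of treewidth at most $c^{1-\varepsilon}$ implementing it has size at least
\[
n^{(\varepsilon^2/200)\log c}.
\]
\end{thm}

The restriction on treewidth is nearly optimal, because the structure implements itself with treewidth at most $c+4$.

\begin{corollary}\label{cor:theta}
Let $2\le c\le n$. Over binary decision structures with at most $n$ nodes and essential complexity at most $c$, the worst-case size of the smallest implementing BT with Inverters is $n^{\Theta(\log c)}$. The implied constants are absolute, and the same holds if all Decorators are allowed.
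\end{corollary}

\begin{corollary}\label{cor:memory}
\begin{enumerate}
\item[(a)] Suppose the structure of Theorem~\ref{thm:lower} is implemented by a decision structure with essential complexity $c'$, $k$ labels, Decorators, and an auxiliary variable with $m$ values. If $m(c'+2k+1)\le c^{1-\varepsilon}$, then the implementation has at least $n^{(\varepsilon^2/200)\log c-1}$ nodes.
\item[(b)] Every binary decision structure with $n$ nodes is implemented by a BT of size $O(n)$ with $\lceil\log(n+2)\rceil$ bits of auxiliary memory. For fixed $\varepsilon\in(0,1)$, BTs with Decorators and at most $(1-\varepsilon)\log n$ bits require size $n^{\Omega(\log n)}$ in the worst case.
\end{enumerate}
\end{corollary}

Finally, the size in Theorem~\ref{thm:planar} is optimal up to the constant in the exponent.

\begin{thm}\label{thm:planarlower}
There are monotone binary decision structures with at most $n$ nodes for which every implementing BT, with or without Decorators, has size $n^{\Omega(\log n)}$.
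\end{thm}

\section{Illustrative Example}\label{sec:example}

A robot accepts a part if two out of three inspections succeed. It begins with inspection $a$. Its second inspection is $b$ after a success and $c$ after a failure. If the two results disagree, inspection $d$ decides. The completed structure is on the left below.
\[
\begin{array}{c|cccc}
v&a&b&c&d\\\hline
v^{\su}&b&\top&d&\top\\
v^{\fa}&c&d&\bot&\bot
\end{array}
\qquad\qquad
\begin{array}{c|ccccc}
v&a&b&c&d&e\\\hline
v^{\su}&d&\top&d&\top&\top\\
v^{\fa}&b&c&e&e&\bot
\end{array}
\]
This structure has essential complexity two, so it is not structurally equivalent to a BT. The algorithm in Appendix~\ref{app:alg} accepts it, passing through the lists
\[
(\top,a,\bot),\quad(\top,b,c,\bot),\quad(\top,d,c,\bot),\quad(\top,d,\bot),\quad(\top,\bot).
\]
One repeated leaf is enough: the tree $(a\seq b)\fb((a\fb c)\seq d)$ implements it.

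On the right is the five-node structure used in~\cite{modularity} as an example that is not structurally equivalent to a BT. Here the algorithm reaches the list $(\top,d,b,\bot)$ and rejects, because $d$ lies between $b$ and its successor $\top$. No $k$-BT without Decorators implements this structure, however many leaves it repeats.

\section{Conclusions and future work}\label{sec:conclusions}

For binary decision structures over black-box actions, planarity decides whether Sequence and Fallback suffice. Once Inverters are allowed, the logarithm of the essential complexity gives the exponent of the worst-case cost of becoming a BT, up to a constant factor. Extra return values, less modular implementations and auxiliary memory do not change this order of growth until their combined capacity reaches $c^{1-o(1)}$.

Several questions remain. We have not determined the constants in the exponents. We do not know whether every monotone structure of essential complexity $c\ge2$ has a BT of size $n^{O(\log c)}$ without Inverters. It would be useful to extend Theorem~\ref{thm:planar} to structures with three or more labels. One could also ask how the cost falls when some actions are known never to return certain values, which is the setting of the arc-addition problem raised in~\cite{modularity}.

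\appendix

\section{Algorithms}\label{app:alg}

The following algorithm tests the conditions of Theorem~\ref{thm:planar}. It maintains a list, read from top to bottom.
\begin{enumerate}
\item Find a topological order $v_1,\dots,v_n$ of $Z$. Start with the list $(\top,v_1,\bot)$.
\item For $i=1,\dots,n$:
\begin{enumerate}
\item If $v_i^{\su}$ is not in the list, insert it directly above $v_i$. If it is in the list but not directly above $v_i$, reject.
\item If $v_i^{\fa}$ is not in the list, insert it directly below $v_i$. If it is in the list but not directly below $v_i$, reject.
\item Delete $v_i$.
\end{enumerate}
\item Accept.
\end{enumerate}
With a doubly linked list and a pointer from each node to its entry, this takes time $O(n)$.

\section{Proofs}

\subsection{Section \ref{sec:implement} proofs}

\begin{proof}[Proof of Lemma \ref{lem:ticks}]
(a) Choose a return value $\bm u$ that labels no arc of $Z$ or of the controller. Suppose a node $v$ off the route is ticked. Changing $x(v)$ to $\bm u$ makes the controller select $v$ and leaves the route unchanged, which is a contradiction. Suppose a node $v$ on the route is not ticked. The same change makes $Z$ select $v$ and leaves the controller's execution unchanged, which is again a contradiction.

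(b) Let the route of an arbitrary input $x$ end at $v$. If $x(v)$ is Boolean, choose a Boolean input that agrees with $x$ on the route. On this input $T$ ticks only route nodes, so it behaves identically on $x$ and selects $v$.

Otherwise, let $P$ be the set of route nodes before $v$. On all inputs that agree with $x$ on $P$, the tree behaves identically until it first ticks a node $z\notin P$. It does tick such a node, because on the Boolean inputs of this kind it selects one. By hypothesis $z$ is on the route of each of these Boolean inputs. Hence every path in $Z^+$ from $v$ to a terminal contains $z$.

If $z\ne v$, take the topologically last node of $Z$ that can be reached from $v$ while avoiding $z$. Both of its successors in $Z^+$ must equal $z$, although they are distinct. So $z=v$. On $x$ the tree ticks $v$, receives an unhandled value, and selects $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:treewidth}]
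(a) We use the modules of the decomposition. For a $k$-BT we use its subtrees, whose quotients are paths. For a module $X$, let $\partial X$ consist of its source and the at most $k$ vertices to which control can pass when $X$ returns. Let $X_1,\dots,X_p$ be the parts of $X$. With or without Decorators, each member of $\partial X_i$ lies in $\partial X$, or is the source of $X_i$, or is the source of an out-neighbour of $X_i$ in the quotient.

We construct inductively a tree decomposition on $X\cup\partial X$ which covers all arcs with tails in $X$ and has a bag containing $\partial X$. For a single node, the bag $\partial X$ suffices.

Otherwise choose a spanning tree of the quotient, directed away from its source. The quotient has a sink, so at most $c-1$ of its arcs lie outside this tree. Let $E$ be the set of sources of the parts at the heads of those arcs. Give $X_i$ the bag $\partial X\cup\partial X_i\cup E$, and join these bags along the spanning tree. A source of a part that is not in $\partial X\cup E$ occurs only in the bag of that part and possibly that of its parent. So each vertex occupies a connected set of bags. Now attach to the bag of $X_i$ the decomposition for $X_i$, at a bag containing $\partial X_i$. Every bag has at most $2(k+1)+c-1$ elements.

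(b) Take as vertices the pairs consisting of a node and a value of the variable. In each bag, replace every node by its $m$ pairs.
\end{proof}

\subsection{Section \ref{sec:planar} proofs}

\begin{proof}[Proof of Theorem \ref{thm:planar}]
Clearly (4) implies (1).

\medskip\noindent\emph{(1) implies (2).} On Boolean inputs, Sequence computes conjunction, Fallback computes disjunction, and any other internal node returns the value of its first child. So the value of the tree is monotone. This value is that of the selected action, and the selected action returns $\su$ exactly when the route extends to $\top$.

\medskip\noindent\emph{(2) implies that the algorithm accepts.} The function $g_v$ depends only on $v$ and later nodes. Distinct nodes of $Z^+$ have distinct functions. This follows by downward induction on $i$: the two successors of $v_i$ have distinct functions, so $g_{v_i}$ depends on $x(v_i)$, while the functions of later nodes and terminals do not. We may therefore partially order the nodes by writing $u\le v$ when $g_u\le g_v$ pointwise.

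We claim that $v^{\fa}<v<v^{\su}$ for every node $v$ of $Z$. Given a Boolean input, alter it on nodes before $v$ so that its route visits $v$. This changes neither $g_{v^{\fa}}$ nor $g_{v^{\su}}$. Monotonicity in $x(v)$ then gives $g_{v^{\fa}}(x)\le g_{v^{\su}}(x)$. Since $g_v(x)$ is one of these two values, the claim follows.

Next let $h\neq v_i$ be in the list at the start of step $i$. Then $g_h$ does not depend on $x(v_i)$. Setting $x(v_i)$ to $\su$ or to $\fa$ shows that
\begin{equation}\label{eq:between}
h>v_i\ \Longrightarrow\ h\ge v_i^{\su},\qquad\qquad h<v_i\ \Longrightarrow\ h\le v_i^{\fa}.
\end{equation}
Suppose the list is strictly decreasing, as it is initially. By \eqref{eq:between}, each successor of $v_i$ either equals the appropriate neighbour of $v_i$ or lies strictly between that neighbour and $v_i$. So step $i$ does not reject, and the list stays decreasing.

\medskip\noindent\emph{Acceptance implies (3).} Draw the nodes from left to right. Keep the unfinished arcs ordered vertically according to the places of their heads in the list. At step $i$ the arcs into $v_i$ are consecutive, so they can meet at $v_i$ without crossings. Start the $\su$ arc of $v_i$ above its $\fa$ arc. The tests in step $i$ ensure that the unfinished arcs are still ordered. At the end, all arcs to $\top$ lie above all arcs to $\bot$.

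\medskip\noindent\emph{(3) implies (2).} Suppose the route of $x$ extends to $\bot$ and that of $y$ to $\top$. Their rightmost common point is a node $v$ of $Z$, and after it the route of $x$ stays below that of $y$. Thus $x(v)=\fa$ and $y(v)=\su$, so $x\not\ge y$.

\medskip\noindent\emph{(2) implies (4).} All inputs in this part are Boolean. For $0\le i\le n$, let $\pi_i(x)$ be the first node of the extended route of $x$ that is not among $v_1,\dots,v_i$. It belongs to the list after step $i$, which is a chain of at most $w=n+2$ nodes. The nodes $\pi_{i-1}(x)$ and $\pi_i(x)$ differ only if $\pi_{i-1}(x)=v_i$. Hence \eqref{eq:between} gives the following.
\begin{quote}
$(*)$ If $\pi_{i-1}(x)\le\pi_{i-1}(y)$ and $\pi_i(x)>\pi_i(y)$, then both routes visit $v_i$, with $x(v_i)=\su$ and $y(v_i)=\fa$.
\end{quote}

Call a BT \emph{safe} on a set of inputs if it ticks only route nodes on each of them. It \emph{separates} $X$ from $Y$ if it is safe on $X\cup Y$, succeeds on $X$, and fails on $Y$. Let $\beta(X,Y)$ be the least size of such a BT.

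We temporarily allow constant leaves at no cost, so that $\beta(X,Y)=0$ if either set is empty. If both sets are nonempty, constants can be removed by the usual Boolean simplifications. These preserve the value and only delete ticks, so they preserve safety.

\smallskip\noindent\emph{Splitting.} Partition $X$ into $X_1,\dots,X_p$. Suppose that each $A_j$ is a BT of size at most $\sigma$ which is safe on $X\cup Y$, succeeds on $X_j$, and fails on $X_{j+1},\dots,X_p$. If $T_j$ separates $X_j$ from $Y$, then
\[
(A_1\seq T_1)\fb\cdots\fb(A_p\seq T_p)
\]
separates $X$ from $Y$, because $T_j$ is ticked only on inputs in $X_j\cup Y$. Thus $\beta(X,Y)\le\sum_j(\sigma+\beta(X_j,Y))$.

Dually, we can split $Y$ into $Y_1,\dots,Y_p$ with the tree $(A_1\fb T_1)\seq\cdots\seq(A_p\fb T_p)$. Here $A_j$ must be safe on $X\cup Y$, fail on $Y_j$, and succeed on $Y_{j+1},\dots,Y_p$. In particular, either set can be split into at most $w$ classes according to the value of $\pi_i$. It is enough to have trees, safe on $X\cup Y$, which compute the \emph{threshold tests} $\pi_i\ge h$ and $\pi_i>h$ on the set being split.

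\smallskip\noindent\emph{The recursion.} Say that $X$ \emph{overtakes} $Y$ on $[a,b]$ if $\pi_a$ is constant on $X$ and constant on $Y$, with $\pi_a(X)\le\pi_a(Y)$, while $\pi_b(x)>\pi_b(y)$ for all $x\in X$ and $y\in Y$. If also $\pi_a(X)=\pi_a(Y)$, say that $X$ \emph{forks above} $Y$ on $[a,b]$. The length of the interval is $b-a$. Define two quantities.
\begin{itemize}
\item $F_\ell$ is the maximum of $\beta(X,Y)$ when $X$ forks above $Y$ on an interval of length at most $2^\ell$.
\item $G_\ell$ is the maximum of $\beta(X,Y)$ when $X$ overtakes $Y$ on one interval and $Y$ forks above $X$ on another, both of length at most $2^\ell$.
\end{itemize}
Put $H_\ell=\max(F_\ell,G_\ell)$. By $(*)$, a single leaf separates $X$ from $Y$ if $X$ overtakes $Y$ on an interval of length one. So $H_0\le1$. Also, if $\pi_a$ is constant on a set and $0<i-a\le2^\ell$, then each threshold test for $\pi_i$ is computed safely on that set by a tree of size at most $F_\ell$. This is because the inputs that pass the test fork above those that fail it.

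Suppose $X$ forks above $Y$ on $[a,b]$, of length at most $2^{\ell+1}$, and let $i=\lceil(a+b)/2\rceil$. As $\pi_a$ is constant on $X\cup Y$, we can split both sets by $\pi_i$ with $\sigma=F_\ell$. Consider a resulting pair of nonempty classes $X',Y'$.
\begin{itemize}
\item If $\pi_i(X')>\pi_i(Y')$, then $X'$ forks above $Y'$ on $[a,i]$.
\item If $\pi_i(X')=\pi_i(Y')$, then $X'$ forks above $Y'$ on $[i,b]$.
\item If $\pi_i(X')<\pi_i(Y')$, then $Y'$ forks above $X'$ on $[a,i]$, and $X'$ overtakes $Y'$ on $[i,b]$.
\end{itemize}
In each case $\beta(X',Y')\le H_\ell$. Therefore
\[
F_{\ell+1}\le(w+w^2)F_\ell+w^2H_\ell\le3w^2H_\ell .
\]

Now suppose $X$ overtakes $Y$ on $[a,b]$ and $Y$ forks above $X$ on $[a',b']$, both of length at most $2^{\ell+1}$. Let $i$ and $i'$ be their midpoints, rounded up. There is a tree $N$ of size at most $F_{\ell+1}$ that separates $Y$ from $X$. If a test $A$ is safe on $X$, then $N\fb A$ is safe on $X\cup Y$ and agrees with $A$ on $X$. If $A$ is safe on $Y$, then $N\seq A$ is safe on $X\cup Y$ and agrees with $A$ on $Y$. Both $\pi_a$ and $\pi_{a'}$ are constant on each of the two sets. So we can split both sets by both $\pi_i$ and $\pi_{i'}$, with $\sigma=F_{\ell+1}+F_\ell\le4w^2H_\ell$.

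For each resulting pair of nonempty classes, $X'$ overtakes $Y'$ on $[a,i]$ or on $[i,b]$. If $\pi_{i'}(X')>\pi_{i'}(Y')$, then $X'$ forks above $Y'$ on $[a',i']$, and $\beta(X',Y')\le F_\ell$. Otherwise $Y'$ forks above $X'$ on $[a',i']$ or on $[i',b']$, and $\beta(X',Y')\le G_\ell$. The four splittings give
\[
G_{\ell+1}\le4w^4\sigma+w^4H_\ell\le17w^6H_\ell .
\]
Hence $H_\ell\le(17w^6)^\ell$.

\smallskip\noindent\emph{Selecting the right action.} For each $i$ with $v_i^{\su}=\top$, let $E_i$ separate the inputs with $\pi_i=\top$ from all others. For each $i$ with $v_i^{\fa}=\bot$, let $E'_i$ separate the inputs with $\pi_i\ne\bot$ from all others. In each case both sets are nonempty and the first forks above the second on $[0,i]$. So these trees can be chosen without constants and with size at most $H_{\lceil\log n\rceil}$.

Let $T_\top$ be the Fallback of the trees $E_i\seq v_i$, and let $T_\bot$ be the Sequence of the trees $E'_i\fb v_i$, both in increasing order of $i$. Suppose the route of $x$ ends at $v_j$. Then $\pi_i(x)$ is a terminal exactly when $i\ge j$. If $x(v_j)=\su$, the tree $T_\top$ succeeds and its last leaf is $v_j$. If $x(v_j)=\fa$, every $E_i$ fails, and $T_\bot$ then fails with last leaf $v_j$. Only route nodes are ticked. By Lemma~\ref{lem:ticks}(b), $T_\top\fb T_\bot$ implements $Z$. Its size is at most $2n(H_{\lceil\log n\rceil}+1)$, which gives (4).
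\end{proof}

\subsection{Section \ref{sec:price} proofs}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
A \emph{path expression} denotes a nonempty set of paths in $Z^+$ with common endpoints. It is built from single arcs by concatenation at a common node, and by union of expressions with the same endpoints. Its size is its number of arc occurrences.

Turn a path expression into a BT as follows. The $\su$ arc of $v$ becomes the leaf $v$, and its $\fa$ arc becomes $\neg v$. Concatenation becomes Sequence and union becomes Fallback. Consider a Boolean input whose route contains the initial node of the expression. By induction on the expression, the tree ticks only route nodes and succeeds exactly when the extended route contains one of the denoted paths. In that case the last leaf ticked is the tail of that path's last arc.

Let $T_\top$ and $T_\bot$ be obtained in this way from expressions for all paths from the source to $\top$ and to $\bot$. By Lemma~\ref{lem:ticks}(b), $T_\top\fb\neg T_\bot$ implements $Z$.

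It remains to bound the size. For $U\subseteq N(Z)$, let $P(u,v,U)$ be the set of paths from $u$ to $v$ with all interior nodes in $U$. Put $\gamma=(t+4)^2$. We claim that if $u\neq v$ and $|U|<2^\ell$, then $P(u,v,U)$ is empty or has an expression of size at most $\max(|U|,1)\gamma^\ell$. This is clear when $U$ is empty.

Otherwise let $z$ be a median of $U$ in topological order. Let $A$ and $B$ be the sets of nodes of $U$ before and after $z$. Let $X$ consist of $z$ and a separator of the subgraph induced by $U$, as in Lemma~\ref{lem:separator}. Let $U_1,U_2,\dots$ be the components of $U\setminus X$. Then $|X|\le t+2$, and each of $A$, $B$ and the $U_j$ has at most $|U|/2$ nodes.

Given a path in $P(u,v,U)$, let $a$ be its last interior node in $X\setminus B$, or $u$ if there is none. Let $b$ be the next interior node in $X$, or $v$ if there is none. The interior of the part before $a$ lies in $A$, and the interior of the part after $b$ lies in $B$. The interior of the part from $a$ to $b$ is empty or lies in one $U_j$. Hence
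\[
P(u,v,U)=\bigcup_{a,b}P(u,a,A)\cdot\Bigl(P(a,b,\emptyset)\cup\bigcup_jP(a,b,U_j)\Bigr)\cdot P(b,v,B),
\]
where $(a,b)$ ranges over the pairs that arise from some path. Empty terms are dropped, as are the outer factors when $a=u$ or $b=v$.

There are at most $(|X\setminus B|+1)(|X\cap B|+1)\le\gamma/4$ pairs. By induction each contributes size at most
\[
\Bigl(|A|+|B|+\sum_j|U_j|+3\Bigr)\gamma^{\ell-1}\le(2|U|+1)\gamma^{\ell-1}\le3|U|\gamma^{\ell-1}.
\]
This proves the claim. Apply it with $U$ the set of all nodes other than the source and $\ell=\lceil\log n\rceil$. Finally, $t\le c+4$ by Lemma~\ref{lem:treewidth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:register}]
Put $R=rD$. Call an assignment \emph{good} if $C$ halts on it having ticked exactly the nodes of the route. To tick a position means to tick a node at that position. We may delete unreachable vertices, and so assume that $C$ is connected.

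\medskip\noindent\emph{Step 1: guessing is rarely successful.} A \emph{probe} is a deterministic procedure that ticks a finite sequence of nodes, choosing each from the values returned so far. It \emph{guesses} a position $q$ if it ticks a position that names $q$ at a time when it has not yet ticked $q$. It \emph{wins} on $\xi$ if it ticks only nodes on the route of $\xi$ and guesses at least $dR$ distinct positions.

We claim that a probe wins on at most a $2^{-dR}$ fraction of assignments. Encode an assignment on which it wins as follows. Run the probe, and call a position \emph{known} once it has been ticked or named by a ticked position. Whenever the probe ticks a position that is not yet known, record its value. At the end, append the values of the remaining unknown positions in order. A guessed position is never recorded, so the record can be padded to length $M^D-dR$.

The assignment can be recovered by simulating the probe. Each ticked node is on the route, so by (R2) that node and its value determine the values of all positions named by its position. The decoder therefore always has the values of the known positions. The encoding is injective, which proves the claim.

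\medskip\noindent\emph{Step 2: gaps force guesses.} Let $A$ be a set of positions and let $B_1,\dots,B_j$ be consecutive siblings. Suppose that $A$ meets $B_j$, and that at least $d$ of $B_1,\dots,B_{j-1}$ are not contained in $A$. We claim that at least $d$ positions of $B_1\cup\dots\cup B_{j-1}$ lie outside $A$ and are named by positions in $A$.

Suppose first that some $d$ consecutive blocks among $B_1,\dots,B_{j-1}$ are disjoint from $A$, and take the last such group. The next block meets $A$, and any position in it names the last positions of all $d$ blocks.

Otherwise, for each $i<j$, one of $B_{i+1},\dots,B_{\min(i+d,j)}$ meets $A$. For each such $B_i\not\subseteq A$, let $q$ be its last position outside $A$. If $q=\last(B_i)$, then $q$ is named by a position of $A$ in that later block. If not, $q$ is named by $q+1\in A$, by \eqref{eq:names}. This proves the claim.

When $A$ is the set of positions that a probe has ticked up to some moment, these $d$ positions have been guessed.

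\medskip\noindent\emph{Step 3: dividing an execution.} Define a rooted tree of \emph{cells}. The root is the vertex set of $C$. In each cell fix a separator as in Lemma~\ref{lem:separator}; the components that remain are its children. Each vertex $y$ lies in the separator of exactly one cell, denoted $\Gamma(y)$. There are at most $S$ cells, and their depths lie between $0$ and $\lfloor\log S\rfloor$.

If $Y$ is a connected set of vertices and $y\in Y$ minimises the depth of $\Gamma(y)$, then $Y\subseteq\Gamma(y)$. Indeed, $Y$ must meet the separator of the deepest cell that contains it, and the vertices of $Y$ in that separator are exactly those of minimum depth.

Let $z_1,\dots,z_L$ be the vertices visited in a halting execution. They are distinct, so $L\le S$. We define a binary tree of time intervals, called \emph{windows}, with root $[1,L]$. The \emph{pivot} of a window $[a,b]$ with $a<b$ is the first time $e\in[a+1,b]$ that minimises the depth of $\Gamma(z_e)$. The children of the window are $[a,e-1]$ and $[e,b]$.

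The vertices $z_{a+1},\dots,z_b$ form a connected set, so they lie in $\Gamma(z_e)$. They include the pivot vertices of all descendants of $[a,b]$. Thus the cells of the pivot vertices along any branch are nested, and their depths do not decrease.

Call a sequence of vertices $y_1,\dots,y_R$ \emph{admissible} if some halting execution has windows $W_1\supseteq\dots\supseteq W_R$, none a single time, such that each $y_i$ is the first vertex or the pivot vertex of $W_i$. We claim that the number of admissible sequences is at most
\begin{equation}\label{eq:count}
4S^3\bigl(4(t+1)\bigr)^R .
\end{equation}

Give each pivot the depth of its vertex's cell, and give time $1$ depth $-1$. The first time of $W_i$ is either $1$ or the pivot of the last ancestor at which the branch to $W_i$ turns right. So the depths of the first times of $W_1,\dots,W_R$ do not decrease, and neither do the depths of their pivots. All the cells involved contain the cell $\Gamma^*$ of the pivot vertex of $W_R$. The sequence is therefore determined by the following data.
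\begin{itemize}
\item The cell $\Gamma^*$. There are at most $S$ choices.
\item Which of the $y_i$ are pivot vertices. There are $2^R$ choices.
\item Two non-decreasing sequences of depths, of total length $R$. A sequence of length $j$ has at most $\binom{j+\lfloor\log S\rfloor+1}{j}\le2^{j+1}S$ choices, so the pair has at most $2^R\cdot4S^2$.
\item For each $y_i$ of nonnegative depth, its place in the separator of the cell of that depth containing $\Gamma^*$. There are at most $(t+1)^R$ choices.
\end{itemize}
Multiplying gives \eqref{eq:count}.

\medskip\noindent\emph{Step 4: a small family of probes.} An \emph{interval} now means a list of consecutive sibling blocks. Its length is its number of blocks, and we also regard it as the union of those blocks.

A \emph{plan} consists of $R$ rounds. Round $i$ starts with an interval $I_i$, where $I_1$ consists of the $M$ children of the block of all positions. Divide $I_i$ into equal quarters $Q_1,Q_2,Q_3,Q_4$. The round chooses one of $Q_1,Q_2,Q_4$ and one of the last $2d$ blocks of that quarter. Let $J_i$ be the interval of length $|I_i|/8$ that ends at this block. If $J_i$ has length greater than $2d$, put $I_{i+1}=J_i$. If it has length $2d$ and $i<R$, let $I_{i+1}$ consist of the $M$ children of its last block.

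Since $M=2d\cdot8^r$, a plan spends exactly $r$ rounds at each of the $D$ levels. Every $I_i$ has length at least $16d$, so $J_i$ lies inside the chosen quarter. There are $(6d)^R$ plans. Call round $i$ \emph{late} if it chooses $Q_1$, and \emph{early} otherwise.

A plan and an admissible sequence together define a probe, made up of $R$ \emph{runs}. Run $i$ executes $C$ from the vertex $y_i$.
\begin{itemize}
\item In an early round, the run stops just after its first tick in $Q_2\cup Q_3\cup Q_4$.
\item In a late round, the run stops just after its first tick in the last block of $I_i$.
\end{itemize}
A run also stops if $C$ halts, or after $S$ steps. The probe first performs the early runs in increasing order of $i$. It then performs the late runs in decreasing order of $i$. By \eqref{eq:count}, this family contains at most $4S^3(24d(t+1))^R$ probes.

\medskip\noindent\emph{Step 5: choosing a probe for a good assignment.} Fix a good assignment and its execution. A block is \emph{complete} for a window if the window ticks all its positions. A window \emph{covers} an interval if it ticks a position in the interval's last block, and fewer than $2d$ blocks of the interval are incomplete for it.

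We choose the rounds in order, together with windows $V_i$, maintaining two conditions:
\begin{enumerate}
\item[(i)] $V_i$ covers $I_i$;
\item[(ii)] no early run with index less than $i$ ticks a position in $I_i$.
\end{enumerate}
By (R1), we may take $V_1$ to be the whole execution.

In round $i$, descend from $V_i$ to a window $W_i$ which covers $I_i$ and has no child that does. This window ticks more than one position, so it has two children. Let $W'_i$ be a child that ticks a position in the last block of $I_i$, and let $y_i$ be its first vertex. As $W'_i$ does not cover $I_i$, at least $2d$ blocks of $I_i$ are incomplete for $W'_i$. Under either stopping rule, run $i$ will be an initial segment of $W'_i$. There are two cases.

\smallskip\noindent\emph{Late case: fewer than $d$ blocks of $Q_1$ are incomplete for $W'_i$.} Choose the quarter $Q_1$ and put $V_{i+1}=W'_i$.

\smallskip\noindent\emph{Early case: at least $d$ blocks of $Q_1$ are incomplete for $W'_i$.} Let $B^*$ be the block of $I_i$ containing the first tick of $W'_i$ in $Q_2\cup Q_3\cup Q_4$. Choose $Q_2$ if $B^*$ is in $Q_4$, and choose $Q_4$ otherwise. Put $V_{i+1}=W_i$. Run $i$ ticks nothing in the chosen quarter.

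\smallskip
In both cases, fewer than $2d$ blocks of the chosen quarter are incomplete for $V_{i+1}$. So one of its last $2d$ blocks is complete, and we let $J_i$ end there. Then $V_{i+1}$ covers $I_{i+1}$, whether this is $J_i$ or the list of children of its last block. Conditions (i) and (ii) are maintained.

The windows $W_i$ are nested, and $y_i$ is the first vertex or the pivot vertex of $W_i$. So we have chosen a probe from the family of Step 4. Each run is a segment of the true execution, and hence ticks only route nodes.

\medskip\noindent\emph{Step 6: this probe wins.} We show that it guesses at least $d$ positions in $I_i\setminus J_i$ for each $i$. These sets are pairwise disjoint. Let $A$ be the set of positions that the probe has ticked when run $i$ ends.

Suppose round $i$ is early. Only early runs with smaller indices precede run $i$. By (ii), the positions of $A$ in $I_i$ were all ticked by run $i$. They lie in $Q_1$, apart from one position in $B^*$.
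\begin{itemize}
\item If $B^*$ is in $Q_2\cup Q_3$, apply Step 2 to the blocks from the start of $Q_1$ to $B^*$. At least $d$ blocks of $Q_1$ are not contained in $A$. We obtain $d$ guessed positions outside $Q_4$, and $J_i\subseteq Q_4$.
\item If $B^*$ is in $Q_4$, apply Step 2 to the blocks from the start of $Q_3$ to $B^*$. The quarter $Q_3$ has at least $4d$ blocks and is disjoint from $A$. We obtain $d$ guessed positions outside $Q_2$, and $J_i\subseteq Q_2$.
\end{itemize}

Suppose round $i$ is late. The runs performed so far are the early runs with index less than $i$, together with all runs with index at least $i$. The former avoid $I_i$ by (ii). The latter lie within $W'_i=V_{i+1}$. Thus every position of $A$ in $I_i$ is ticked by $W'_i$. At least $2d$ blocks of $I_i$ are incomplete for $W'_i$, and at most $d-1$ of these are in $Q_1$. So at least $d$ blocks of $Q_2\cup Q_3\cup Q_4$, not counting the last, are not contained in $A$. The last block meets $A$ by the stopping rule. Step 2 gives $d$ guessed positions in $Q_2\cup Q_3\cup Q_4$, and $J_i\subseteq Q_1$.

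\medskip
On every good assignment, then, one of at most $4S^3(24d(t+1))^R$ probes wins. Step 1 gives the stated bound on the fraction of good assignments. If $C$ implements the register, every assignment is good by Lemma~\ref{lem:ticks}(a), and the bound on $S$ follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:registers}]
(a) Define $Z_D$ as follows. Its nodes at position $p$ are the pairs $(p,u)$ with $u:\Name(p)\to\{\su,\fa\}$. Nodes at the final position are sinks. At any other node, the arc labelled $\bm b\in\{\su,\fa\}$ goes to $(p+1,u')$, where $u'$ is obtained by extending $u$ with $p\mapsto\bm b$ and restricting to $\Name(p+1)$. By \eqref{eq:names} this is well defined and the two arcs have distinct heads.

There is one node at the first position. The route of $\xi$ from this node consists of the nodes $(p,\xi|_{\Name(p)})$. Thus every node is reachable, and (R1) and (R2) hold. Since $|\Name(p)|\le dD$, there are at most $(M2^d)^D$ nodes.

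Let $B_1,\dots,B_M$ be the children of the block of all positions. Outside $B_i$, every position in $B_i$ names the same positions, namely $\last(B_j)$ for $\max(1,i-d)\le j<i$. Group the nodes according to $i$ and the values of $u$ on those positions. There are at most $M2^d$ groups. Each induces a copy of $Z_{D-1}$, where $Z_0$ is a single node. Each is a module: it is entered only at its first position, and it is left only from $\last(B_i)$ with $i<M$, for a node determined by the group and the arc label.

\emph{Claim: a module $Y$ that is not contained in a group is the whole structure.} Let its source $v$ have position $p\in B_i$, and let $\ell\in B_j$ be the greatest position occurring in $Y$. All of $Y$ is reachable from $v$, so $j>i$.

If $\ell$ is not final, both arcs of a node of $Y$ at position $\ell$ leave $Y$. By the definition of a module, all arcs leaving $Y$ then go to position $\ell+1$. If $\ell$ is final, then $Y$ contains a node without arcs, so no arc leaves $Y$. In either case every route through $v$ stays in $Y$ up to position $\ell$. Fix an assignment $\xi$ whose route passes through $v$.

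Suppose $\ell$ is not final. Flip $\xi$ at $q=\last(B_{j-1})$. Since $p\le q<\ell$, the route still visits $v$ and leaves $Y$ with the same label. But $\ell+1$ lies in $B_j$ or $B_{j+1}$, so it names $q$ because $d\ge2$. The route thus leaves $Y$ for a different node, which is impossible. Hence $\ell$ is final.

Suppose $p$ is not the first position. Then $p$ names a position $q$ which $\ell$ does not name. If $p$ is not first in $B_i$, take $q=p-1$. Otherwise $i>1$, and we take $q=\last(B_{\max(1,i-d)})$, noting that $\max(1,i-d)<M-d$. Flipping $\xi$ at $q$ gives a route that avoids $v$ and reaches the same node of $Y$ at position $\ell$. This is impossible because arcs enter $Y$ only at $v$. So $v$ is the source of $Z_D$, and the claim follows.

The groups are therefore the maximal proper modules. Every node of their quotient has out-degree zero or two. Its cyclomatic complexity is thus one more than its number of non-sinks, and is at most $M2^d$. Induction on $D$ completes the proof.

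(b) Draw the completion of $Z_1$ with the nodes at position $p$ in column $p$, and with $\top$ above $\bot$ in column $M+1$. Order each column lexicographically by $u$, comparing the most recent value first and placing $\su$ above $\fa$. Draw the arcs as straight segments.

Between two consecutive columns, arcs with the same label preserve the vertical order weakly, so they do not cross. Every head of an $\su$ arc is above every head of an $\fa$ arc. Hence each crossing involves exactly one arc with each label. The $\su$ arc leaves above the $\fa$ arc both at the original nodes and at the crossings.

Insert a new node at every crossing, letting each piece of a segment keep its label. Two segments share at most one point, so no parallel arcs arise. We obtain an ordered drawing of a binary structure with at most $M(2^d+4^d)$ nodes.

Give position $p$ to the new nodes between columns $p$ and $p+1$. The route of any assignment follows the same segments as before, which gives (R1). A new node at position $p$ lies on just one segment labelled $\xi_p$, and the tail $(p,u)$ of that segment determines $\xi$ on $\Name(p)$. This gives (R2).
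\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\lambda=\log c$ and choose
\[
d=\lfloor(1-\varepsilon/2)\lambda\rfloor,\qquad r=\lfloor\varepsilon\lambda/8\rfloor,\qquad D=\lfloor(\log n)/\lambda\rfloor .
\]
For $c$ large in terms of $\varepsilon$, we have $d\ge2$ and $r\ge\varepsilon\lambda/9\ge1$, and also $M2^d\le2\lambda c^{1-\varepsilon/8}\le c$. The register of Lemma~\ref{lem:registers}(a) then has essential complexity at most $c$ and at most $c^D\le n$ nodes.

Since $c\le n$ we have $D\ge(\log n)/(2\lambda)$, so $rD\ge(\varepsilon/18)\log n$. For $t\le c^{1-\varepsilon}$ and $c$ large,
\[
\frac{2^d}{24d(t+1)}\ge\frac{c^{\varepsilon/2}}{96\lambda}\ge c^{\varepsilon/3}.
\]
Theorem~\ref{thm:register} gives $S\ge\frac12c^{(\varepsilon^2/162)\log n}=\frac12n^{(\varepsilon^2/162)\log c}$. For large $c$ this exceeds the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:theta}]
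The upper bound is Theorem~\ref{thm:upper}. For $c$ above an absolute constant, the lower bound is Theorem~\ref{thm:lower} with $\varepsilon=1/2$, since BTs with Decorators have treewidth at most five. For smaller $c$, a Sequence of $n$ distinct actions needs $n=n^{\Omega(\log c)}$ leaves by Lemma~\ref{lem:ticks}(a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:memory}]
(a) By Lemma~\ref{lem:treewidth}, an implementation with $S$ nodes gives a controller of size $mS\le nS$ and treewidth less than $c^{1-\varepsilon}$. Apply Theorem~\ref{thm:lower}.

(b) The upper bound is the usual state-variable construction~\cite{ogren,btbook}. Let the variable $z$ range over the nodes of $Z^+$, and let assignments to $z$ always succeed. Take the Sequence of $[z:=v_1]$ followed, in topological order, by the trees
\[
[z\ne v_i]\fb(v_i\seq[z:=v_i^{\su}])\fb[z:=v_i^{\fa}].
\]
This ticks the nodes of the route in order and no others. For the lower bound, a BT with Decorators and $m\le n^{1-\varepsilon}$ memory states gives a controller of treewidth less than $6m$, which is at most $n^{1-\varepsilon/2}$ for large $n$. Argue as in (a), with $c=n$ and $\varepsilon/2$ in place of $\varepsilon$.
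\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planarlower}]
For large $n$, use Lemma~\ref{lem:registers}(b) with $r=d=\lfloor(\log n-1)/6\rfloor$. Then $M\le16^d$, so the register has at most $2^{6d+1}\le n$ nodes. It is monotone by Theorem~\ref{thm:planar}. Theorem~\ref{thm:register} with $t=5$ gives
\[
S\ge\frac12\left(\frac{2^d}{144d}\right)^{d/3}=n^{\Omega(\log n)}.\qedhere
\]
\end{proof}

\end{document}
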